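\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\plog}{\mathrm{polylog}(n)}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Complexity of Weighted Tensor Completion in\\ Sequentially Randomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor marginal structural models are fitted by weighted least squares over tensors of low rank. This problem is NP-hard in general, and existing guarantees need either (a) highly structured weights or (b) an incoherent low-rank signal. We determine its complexity when the only assumption on the policy is positivity. Fix the rank, the history length and the accuracy, and let $n$ be the number of observations. For arbitrary outcomes, we compute a $(1+\eps)$-approximate fit of the prescribed rank in time $n^{O(\log\log n)}$. Under the randomized exponential time hypothesis this is optimal, even when treatments are fair coin flips. If the potential outcomes have bounded carryover but are otherwise arbitrary, the running time becomes polynomial. The same results hold for least-squares matrix completion from a random constant fraction of the entries.
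\end{abstract}

\section{Introduction}

An experiment with time-varying treatments reveals only a small part of what we want to know. Consider a health app that decides every day, at random, whether to send each user a reminder, with probabilities that react to earlier behavior. The activity of a user may depend on who she is, on the day, and on the reminders of the last $k$ days. Each user and each day have $2^k$ potential outcomes, and we see one.

Mandal and Parkes~\cite{MP19} arrange these outcomes in a tensor indexed by subjects, periods and histories. Their estimator is the tensor of rank $r$ that minimizes an inverse-probability-weighted squared error on the observed entries. They do not compute this estimator. They pass to a surrogate objective, which can be approximated when the policy has a few groups of identical subjects and a few groups of identical periods, and they run projected gradient descent without a guarantee. The difficulty is real, since least squares with missing entries is NP-hard even for matrices of rank one~\cite{GG11}.

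However, the hard instances choose which entries are missing. In an experiment, this choice is made by randomization. Causal identification already requires \emph{positivity}: every treatment has probability at least $\delta$, whatever the past. We ask whether the same assumption makes the estimator computable.

\textbf{Contributions}: We answer this question for the original objective, with no increase in rank and no assumption of incoherence, signal strength or correct specification. There are $N$ subjects and $T$ periods, $n=NT$, and all other parameters are fixed. First, positivity alone yields a $(1+\eps)$-approximation in time $n^{O(\log\log n)}$, even if the outcomes are chosen after the treatments (Theorem~\ref{thm:general}). Second, the time is polynomial if each outcome is determined by the last $k$ treatments, and this result tolerates a bounded influence of the remote past (Theorem~\ref{thm:poly}). Third, if covariates can carry the whole treatment history into the outcome, then time $n^{o(\log\log n)}$ is impossible under the randomized exponential time hypothesis (Theorem~\ref{thm:lower}). So the length of the carryover decides whether a polynomial-time approximation scheme exists.

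\subsection{Related Work}

Marginal structural models are due to Robins~\cite{Robins00}. Athey et al.~\cite{ABDIK21} use matrix completion for panels without carryover, and~\cite{MP19} adds the dimension of histories. Our results concern computation and do not rely on the consistency statements of~\cite{MP19}.

The closest algorithms are those of Razenshteyn, Song and Woodruff~\cite{RSW16} and Ban, Woodruff and Zhang~\cite{BWZ19} for matrices, and of Song, Woodruff and Zhong~\cite{SWZ19} for tensors. They achieve relative error $1+\eps$ in time exponential in the rank of the weights or in their number of distinct faces. For a random pattern of observed entries, both quantities are of order at least $\min\{N,T\}$. Other algorithms allow a larger rank and an additive error~\cite{MMW21,BRW21}, or an output that is not of low rank~\cite{WY24}. For adversarial patterns, completion is conditionally hard even when most entries are observed~\cite{HMRW14}. For random patterns, a large literature recovers or competes with incoherent matrices and tensors~\cite{CR09,BM16,FR19,LM20}. It needs far fewer observations than we have, but it does not approximate the least-squares optimum on arbitrary data. We know of no earlier subexponential approximation scheme for that problem, even for matrices.

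We borrow several techniques. These are sensitivity sampling~\cite{LS10,FL11}, bounding sensitivities through a reference solution~\cite{VX12}, iterative reweighting~\cite{Clarkson95}, coherence-reducing weights~\cite{CLMMPS15}, leverage sampling for regression~\cite{DMM06}, and the determinant identity behind volume sampling~\cite{DRVW06}. Our last step, which turns a small regression sample into a polynomial system, follows~\cite{RSW16,BWZ19}. The lower bound groups vertices as in~\cite{LMS18}.

\section{Model}

Subject $i\in[N]$ receives treatments $A_{i,t}\in\{0,1\}$ for $2-k\le t\le T$. For $t\in[T]$ we observe an outcome $Y_{i,t}$, and we write $P_{i,t}=A_{i,t-k+1:t}\in\{0,1\}^k$ for the recent history.

\subsection{Sequentially Randomized Experiment}

Order the assignments by period and, within a period, by subject.

\begin{assumption}[Positivity]\label{as:pos}
Given all earlier assignments, $A_{i,t}=1$ has probability in $[\delta,1-\delta]$.
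\end{assumption}

This is assumed throughout. It follows by averaging from the same bound given the full past of the experiment. The policy may be unknown, may use hidden covariates, and may pool information across subjects.

We use the following coupling. Let $\xi_{i,t}$ be independent and equal to $0$, $1$ and $*$ with probabilities $\delta$, $\delta$ and $1-2\delta$. If $\xi_{i,t}\ne *$, set $A_{i,t}=\xi_{i,t}$. Otherwise set $A_{i,t}=1$ with probability $(p-\delta)/(1-2\delta)$, where $p$ is the probability in Assumption~\ref{as:pos}. This gives $A$ its correct law.

\subsection{Outcome Model}

In~\cite{MP19}, an outcome depends on $P_{i,t}$ and on the entire sequence of covariates, which can record the entire treatment history. Our first theorem therefore places no restriction on the outcomes. Our second uses the following assumption.

\begin{assumption}[Bounded carryover up to $\gamma$]\label{as:carry}
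There is a table $\Theta\in\R^{N\times T\times 2^k}$, fixed before the treatments are drawn, such that $|Y_{i,t}-\Theta(i,t,P_{i,t})|\le\gamma$ for all $i,t$.
\end{assumption}

The table is unknown and can have any rank and any magnitude. When $\gamma=0$, this is the design-based model of fixed potential outcomes with carryover of length $k$. A random table is covered by conditioning on it, provided positivity holds conditionally.

\subsection{Quantity to Compute}

For factor matrices $U\in\R^{N\times r}$, $V\in\R^{T\times r}$ and $W\in\R^{2^k\times r}$, let
\begin{equation}\label{eq:loss}
\Loss(U,V,W)=\sum_{i,t}w_{i,t}\Big(Y_{i,t}-\sum_{a=1}^r U_{i,a}V_{t,a}W_{P_{i,t},a}\Big)^2,\qquad \opt=\inf\Loss .
\end{equation}
The weights are arbitrary numbers in $[1,\kappa]$. After rescaling, this includes the stabilized weights of~\cite{MP19}, with $\kappa=((1-\delta)/\delta)^{2k}$. The infimum can be zero without being attained, so the input includes a tolerance $\tau>0$. An \emph{$\eps$-solution} is a triple of rational factors with
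\[
\Loss+\tau\le(1+\eps)(\opt+\tau),\qquad\text{that is,}\qquad \Loss\le(1+\eps)\opt+\eps\tau .
\]
The input is rational and has bit length $b\ge n$. In particular, $\tau$ may be exponentially small.

We treat $r,k,\delta,\kappa$ and $\eps\in(0,1)$ as constants, and take $n=NT$ sufficiently large in terms of them. The notations $O(\cdot)$, $o(\cdot)$ and $\plog$ may depend on these constants. The exponent in $\mathrm{poly}(b)$ is absolute.

\section{Estimation}

\subsection{Running Time}

\begin{theorem}\label{thm:general}
There is a randomized algorithm with running time $n^{O(\log\log n)}\,\mathrm{poly}(b)$ such that the following holds with probability at least $1-1/n$ over the treatments. For all outcomes, all weights and all $\tau>0$, the algorithm returns an $\eps$-solution with probability at least $1-1/n$.
\end{theorem}

\begin{theorem}\label{thm:poly}
There is a randomized algorithm with running time $n^{o(1)}\,\mathrm{poly}(b)$ such that, for every table $\Theta$, the following holds with probability at least $1-1/n$ over the treatments. For all outcomes satisfying Assumption~\ref{as:carry}, all weights and all positive $\tau\ge n\gamma^2/\log n$, the algorithm returns an $\eps$-solution with probability at least $1-1/n$. It is given neither $\Theta$ nor $\gamma$.
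\end{theorem}

For $\gamma=0$, Theorem~\ref{thm:poly} allows every $\tau>0$. At the other extreme, arbitrary outcomes in $[-1,1]$ satisfy Assumption~\ref{as:carry} with $\Theta=0$ and $\gamma=1$. The normalized objective $\Loss/n$ is then minimized to within $\eps(\kappa+1)$ in polynomial time. This is an additive guarantee of the kind sought in~\cite{MP19}, with no grouping of subjects or periods.

The randomized exponential time hypothesis implies that no bounded-error algorithm decides 3-colorability of $m$-vertex graphs in time $2^{o(m)}$~\cite{IPZ01}.

\begin{theorem}\label{thm:lower}
Assume the randomized exponential time hypothesis. Let $r=34$ and $k=1$, let all weights be $1$, and let the treatments be independent fair coins. No algorithm with running time $n^{o(\log\log n)}$ achieves $\Loss\le(\log n)\,\opt+1$ with probability $9/10$ for every outcome model. This holds even if each $Y_{i,t}$ is a fixed function of $A_{i,1:t}$ with integer values of magnitude $\plog$.
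\end{theorem}

Matrix completion is a special case. Take $k=1$, let the treated entries be the observed ones, and set all control outcomes to zero. The treated slice of a rank-$r$ tensor has rank at most $r$, and any such matrix extends to a tensor with a zero control slice. So the two problems are equivalent, and we obtain the following.

\begin{corollary}
Reveal each entry of a matrix with $n$ entries independently with a constant probability $p\in(0,1)$. For every fixed matrix, with high probability, rank-$r$ least squares on the revealed entries has a polynomial-time approximation scheme. If the entries may depend on the revealed set, time $n^{O(\log\log n)}\,\mathrm{poly}(b)$ suffices. For $p=1/2$ and $r=34$ the order of this exponent is optimal under the hypothesis of Theorem~\ref{thm:lower}.
\end{corollary}

The full proofs are in Appendices~\ref{app:general} to~\ref{app:lemmas}. We next describe the algorithm and the main ideas.

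\subsection{Solving Tensor Completion}\label{sec:solve}

With two factors fixed, \eqref{eq:loss} splits into separate regressions. A \emph{system} has a finite set of points $\X$ and a set $J$ of \emph{slices}. Slice $j$ has observed points $O_j\subseteq\X$, targets $y_{j,x}$ and weights $w_{j,x}\in[1,\kappa]$. For $Z\in\R^{\X\times r}$ define
\[
f_j(Z)=\min_{u\in\R^r}\sum_{x\in O_j}w_{j,x}\big(y_{j,x}-\ip{u}{Z_x}\big)^2,\qquad F(Z)=\sum_jf_j(Z).
\]
In the \emph{subject system}, the slices are the subjects, $\X=[T]\times\{0,1\}^k$ and $O_i=\{(t,P_{i,t}):t\in[T]\}$. If $Z_{(t,p)}$ is the entrywise product of $V_t$ and $W_p$, then $F(Z)=\min_U\Loss(U,V,W)$. The \emph{period system} exchanges the roles of subjects and periods. All our systems have $|\X|,|J|=O(n)$.

In a finite family of nonnegative functions $(h_j)$, the \emph{sensitivity} of $j$ is $\sup h_j/\sum_ih_i$, with $0/0=0$. The \emph{total sensitivity} is the sum of these numbers. For vectors $z_g\in\R^d$ and an index $g$ in a set $O$, the \emph{leverage} $\lev(g\mid O)$ is the sensitivity of $g$ among the functions $v\mapsto\ip{z_{g'}}{v}^2$, $g'\in O$. Leverages sum to at most $d$ over $O$. A system is \emph{$\Lambda$-regular} if $(f_j)$ has total sensitivity at most $\Lambda$ and
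\begin{equation}\label{eq:totlev}
\sum_{x\in\X}\ \max_{j:\,x\in O_j}\lev(x\mid O_j)\le\Lambda\qquad\text{for all choices of vectors } z_x\in\R^{2r}.
\end{equation}

\subsubsection{Shrinking one dimension}

Algorithm~\ref{alg:shrink} reduces a regular system to instances with few slices. It learns which slices matter from the errors of its own candidates. The operation $\textsc{Update}(Z)$ replaces each score $s_j$ by $\max\{s_j,\ f_j(Z)/(F(Z)+\tau)\}$. It also records the factors behind $Z$ if $F(Z)$ is the smallest value so far.

\begin{algorithm}[h]
\caption{\textsc{Shrink}}\label{alg:shrink}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an instance, one of its two systems, numbers $\Lambda$ and $K$, and a subroutine \textsc{Solve}.
\STATE Set $s_j\leftarrow1/|J|$ for all $j$, and call $\textsc{Update}(0)$.
\FOR{$\lceil(\Lambda+b)\log^2n\rceil$ rounds}
\STATE Let $\pi_j$ be the smallest power of $1/4$ that is at least $\min\{1,Ks_j\}$.
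\STATE Keep each slice $j$ independently with probability $\pi_j$.
\IF{at most $8K(\Lambda+1)$ slices are kept}
\STATE Run \textsc{Solve} on the kept slices, with the outcomes of slice $j$ multiplied by $\pi_j^{-1/2}$.
\STATE Form $Z$ from the factors of the other two dimensions, and call $\textsc{Update}(Z)$.
\ENDIF
\ENDFOR
\STATE \textbf{Return} the two recorded factors, with the third fitted by least squares.
\end{algorithmic}
\end{algorithm}

The full algorithm runs \textsc{Shrink} on the subjects. Its subroutine is \textsc{Shrink} on the periods, whose subroutine is an algebraic solver for instances with $\plog$ subjects and periods.

\subsubsection{Why randomization helps}

Let $q=(r+1)k$ and $\beta=\delta^q/2$. A \emph{pattern} assigns bits to at most $q$ periods, and a subject \emph{matches} it if her treatments agree with it. An array over $\{0,1,*\}$ is \emph{$\ell$-balanced} if, for any $\ell$ subjects and any $\ell$ nonempty patterns on disjoint sets of periods, at least $\beta\ell^2$ of the pairs match. An instance is $\ell$-balanced if the array of treatments in its histories is. Deleting subjects or periods preserves this property, and positivity gives it for $\ell=O(\log n)$.

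The optimal factors depend on the treatments and may be very coherent. We show that in a balanced design this affects only $O(\ell)$ subjects and $O(\ell)$ points, whatever the factors are. This makes the subject system regular. It also describes a near-optimal fit of a small instance by $O(\ell+\log\log n)$ real variables, so the algebraic solver takes time $(\log n)^{O(\log n)}=n^{O(\log\log n)}$.

For Theorem~\ref{thm:poly}, we bound the scores by numbers that do not depend on the treatments. The small instance then lies inside a block chosen independently of the randomization, and such a block is balanced with a much smaller $\ell$. For Theorem~\ref{thm:lower}, we use the fact that every treatment sequence on about $\log N$ periods occurs. Outcomes with long memory can select among these sequences, and each period can then encode about $\log\log N$ bits of a hard problem.

\section{Conclusion and Future Work}

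Positivity makes least-squares tensor completion almost polynomial, and bounded carryover removes the remaining $\log\log n$ from the exponent. Several questions remain. We hold $k$ fixed, whereas~\cite{MP19} lets it grow logarithmically, and then the observed entries are sparse. Our constants are large, so a practical algorithm with the same guarantee is still missing. Finally, we do not know the smallest rank for which the lower bound holds.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
By Lemma~\ref{lem:balance}, the treatments are $\ell$-balanced for some $\ell=O(\log n)$ with probability at least $1-n^{-3}$. Fix such treatments.

The subject system is $\plog$-regular. Indeed, Lemma~\ref{lem:lev}(a) gives \eqref{eq:totlev}. A set $S\subseteq O_i$ of at most $r+1$ points specifies a pattern, and the subjects who observe $S$ are exactly those who match it. So Lemmas~\ref{lem:lev}(b) and~\ref{lem:sens} bound the total sensitivity by $O(\ell^q)$. The outer call of \textsc{Shrink} therefore produces instances with at most $m=\plog$ subjects.

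The period system of any such instance is also $\plog$-regular. It has at most $m2^k$ points, which bounds the sum in \eqref{eq:totlev}. There are at most $(m2^k+1)^{r+1}$ sets $S$ in Lemma~\ref{lem:sens}, and each contributes at most $r$ to $\sum_j\nu_j$.

The inner call thus produces $\ell$-balanced instances with $\plog$ subjects and periods. Lemma~\ref{lem:small} finds an $(\eps/100)$-solution of each in time $(\log n)^{O(\log n)}\mathrm{poly}(b)$. Two applications of Lemma~\ref{lem:shrink} give an $\eps$-solution of the original instance.

There are $b^2\,\plog$ calls of the solver. Since $\pi_j\ge1/n$, rescaling adds $O(\log n)$ bits to each outcome, and bit lengths do not accumulate from round to round. The remaining work is exact linear algebra.
\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}

\begin{proof}
Run the same algorithm, but give the solver of Lemma~\ref{lem:small} the parameter $\ell'=\lceil(\log n)^{2/3}\rceil$. The time is now $n^{o(1)}\mathrm{poly}(b)$. Regularity holds as before. We must show that the instances passed to the solver are usually $\ell'$-balanced.

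Write $f_j^\Theta$ and $F^\Theta$ for the losses with outcomes $\Theta(i,t,P_{i,t})$. Suppose that $f^\Theta_j\le\bar\sigma_jF^\Theta$, and that the two target vectors of each slice differ by at most $\Delta$ in squared norm. Then $f_j\le2f_j^\Theta+2\kappa\Delta$ and $F^\Theta\le2F+2\kappa|J|\Delta$. Hence
\begin{equation}\label{eq:dominate}
\frac{f_j}{F+\tau}\le\plog\Big(\bar\sigma_j+\frac1{|J|}\Big)\qquad\text{whenever }|J|\Delta\le\plog\,\tau .
\end{equation}
In the subject system we can take $\Delta=T\gamma^2$. In the period system of a sampled instance with $m$ subjects we can take $\Delta=mN\gamma^2$, because $\pi_i\ge1/N$. Since $\tau\ge n\gamma^2/\log n$, the condition in \eqref{eq:dominate} holds in both cases.

Now use Lemma~\ref{lem:fixed}. On the event in part (a), every outer round has $\pi_i\le\bar\pi_i$, where $\bar\pi$ depends only on $\Theta$ and has sum $\plog$. Let $I$ be a set of $\plog$ subjects. On the event in part (b), every inner round on a subset of $I$ has $\pi_t\le\bar\pi^I_t$, where $\bar\pi^I$ depends only on $(\Theta,I)$ and has sum $\plog$.

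Independently of the treatments, draw a set $I$ by keeping each subject with probability $\bar\pi_i$. Then draw a set $I'$ of periods with probabilities $\bar\pi^I_t$. Let $\mathcal B$ be the event that at least one of the following occurs: a set exceeds a suitable $\plog$ size, the event in part (b) fails for $I$, or the instance on $I\times I'$ is not $\ell'$-balanced. Given sets of size $\plog$, Lemma~\ref{lem:balance} bounds the last probability by $\exp(O(\ell'\log\log n)-\Omega(\ell'^2))\le n^{-3}$. With a Chernoff bound for the sizes, $\Pr[\mathcal B]=O(n^{-3})$.

By Markov's inequality, $\Pr[\mathcal B\mid A]\le1/n$ with probability $1-O(n^{-2})$. Fix treatments $A$ that satisfy this, satisfy part (a), and are $O(\log n)$-balanced. Call $I$ good if $\Pr[\mathcal B\mid A,I]\le n^{-1/2}$. Then $I$ is good with probability at least $1-n^{-1/2}$, and part (b) holds for every good $I$.

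Whatever the earlier rounds were, the sample of an outer round can be coupled to be a subset of a fresh copy of $I$. If this copy is good, the sample of each inner round can be coupled to be a subset of a fresh copy of $I'$. It is then $\ell'$-balanced with conditional probability at least $1-n^{-1/2}$. So Lemma~\ref{lem:shrink} applies to the inner call, which fails with probability at most $n^{-1/2}+n^{-1}$ overall. The lemma therefore applies to the outer call as well.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take a graph with $m$ vertices, $m$ large, and split them into $R=O(m/\log m)$ blocks of at most $\log_3m$ vertices. Number the colorings of each block by positive integers at most $m$, called its labels. Each block $a$ has two variables $(1,a)$ and $(2,a)$. Forbid labels $\alpha,\alpha'$ for the variables $(1,a),(2,a')$ if $a=a'$ and $\alpha\ne\alpha'$, or if they give the same color to adjacent vertices of the blocks $a$ and $a'$. At most $m^4$ combinations are forbidden. All can be avoided exactly when the graph is 3-colorable. We represent a variable by a real number $x_{c,a}$, and the label $\alpha$ by the value $\alpha m^5$.

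\emph{Periods.} Let $y_1,y_2,z_1,\dots,z_{32}$ be the standard basis of $\R^{34}$, and let $z_0=0$. For $e\le16$ put $Q_e(x)=z_e-z_{e-1}+xy_1$, and for $e>16$ use $y_2$ in place of $y_1$. Let $B=\lceil\sqrt m\rceil$ and $X=m^7$. We create one period for each of the following vectors, in this order.
\begin{enumerate}
\item The variable vectors $Q_1(x_{1,a})$ and $Q_{17}(x_{2,a})$, for all blocks $a$.
\item The vectors $Q_1(0)$ and $Q_{17}(0)$, the 34 basis vectors, and $Xy_c+z_{32}$ for $c=1,2$.
\item The digit vectors $Q_{2+j}(-uB^j)$ and $Q_{18+j}(-uB^j)$, for $0\le j\le14$ and integers $|u|<B$.
\item The final vector $-z_{32}$.
\end{enumerate}
Thus $T=\Theta(m/\log m)$. Let $M(x)$ be the $T\times34$ matrix with these rows.

\emph{Tests.} A test consists of a height $h$ and 35 periods, including the final one, whose vectors span $\R^{34}$. Its target is $h$ in the final period and $0$ in the others. Its cost is the least-squares error of fitting this target by $M(x)v$ on these periods. If $\zeta$ lists the coefficients of the linear dependence among the 35 vectors, the cost is $h^2\zeta_{\rm final}^2/\norm\zeta^2$.

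An integer of magnitude at most $X$ has 15 signed digits in base $B$. Given two such integers $g$ and $g'$, choose the periods of $(1,a)$ and $(2,a')$, the digit vectors of $g$ with $e\le16$, those of $g'$ with $e>16$, the final vector, and $y_1,y_2$. The first 33 vectors sum to $(x_{1,a}-g)y_1+(x_{2,a'}-g')y_2$. So the cost is
\begin{equation}\label{eq:bump}
\frac{h^2}{33+(x_{1,a}-g)^2+(x_{2,a'}-g')^2}.
\end{equation}
We use three kinds of tests.
\begin{itemize}
\item For each forbidden combination, use \eqref{eq:bump} with $g=\alpha m^5$, $g'=\alpha'm^5$ and $h=m^2$.
\item For each variable, and each integer $|g|\le X$ at distance at least $m^2$ from all values of its labels, use a test of cost $1/(33+(x_{c,a}-g)^2)$. It is obtained from \eqref{eq:bump} with $h=1$ by putting $Q_1(0)$ or $Q_{17}(0)$ and the digits of $0$ on the other side.
\item For each variable, use $h=1$ with its period, $Xy_c+z_{32}$, the final vector, and the basis vectors other than $y_c,z_{32}$. With $\rho=x_{c,a}/X$, the cost lies between $\rho^2/(3+2\rho^2)$ and $\rho^2$.
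\end{itemize}
If $x$ encodes a proper coloring, the three kinds cost at most $m^{-2}$, $8/m$ and $2/m$ in total, so the sum is at most $11/m$.

If the graph is not 3-colorable, every real $x$ has a test of cost at least $1/34$. If some $|x_{c,a}|\ge X$, use the third kind. Otherwise, if some variable is at distance at least $m^2+1$ from all values of its labels, use the second kind with the nearest integer. Otherwise the nearest labels contain a forbidden combination, whose test costs at least $m^4/(33+2(m^2+1)^2)\ge1/3$.

\emph{Subjects.} There is one type of subject for each test and one for each basis vector, and each type has $4^T$ subjects. All control outcomes are zero. Let $\Gamma$ be a large constant power of $m$.

A test subject has outcome $h$ in the final period if her treated periods are exactly those of the test. All her other outcomes are zero. When a subject of type $z_e$ is treated, her outcome is $\Gamma$ times the $z_e$-coordinate of the period's vector. A subject of type $y_c$ has outcome zero in the variable periods. Afterwards she follows the same rule with the $y_c$-coordinate if she was untreated in all periods $(c,a)$, and otherwise her outcomes stay zero. These outcomes do not involve $x$, and each is a function of the subject's own past and present treatments. Also $\log n=\Theta(m/\log m)$, so they are integers of magnitude $\plog$.

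The \emph{intended} treated set is the set of the test for a test subject, all periods for type $z_e$, and all periods except the $(c,a)$ for type $y_c$. By a Chernoff bound, with probability $1-o(1)$ every type has between $2^{T-1}$ and $2^{T+1}$ subjects with the intended set. Assume this holds.

\emph{Colorable graphs.} Use $M(x)$ for a proper coloring as the period factor, with a zero control slice. Every subject is fitted exactly, except the test subjects with the intended set. So $\opt\le22\cdot2^T/m$.

\emph{Other graphs.} Suppose that some fit has loss below $2^T/80$. Then each type has a subject with the intended set and loss below $1/40$. Take the fitted treated outcomes of these subjects for the 34 basis types, and divide by $\Gamma$. They form a matrix $M(x)+D$ for some real $x$, where the entries of $D$ are at most $1/\Gamma$ in magnitude. The rows of the basis vectors show that this matrix has rank 34. Hence the fitted treated outcomes of every subject have the form $(M(x)+D)v$.

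Consider the test of cost at least $1/34$ chosen above for this $x$. It contains 34 rows of $M(x)$ that form a matrix whose inverse has norm $m^{O(1)}$. For the third kind, omit the variable row. For the other kinds, omit the final row and use $|x_{c,a}|<X$. So the subject of this type with loss below $1/40$ has $\norm v\le m^{O(1)}$, and $\norm{Dv}\le0.01$ if $\Gamma$ is large enough. This gives $\sqrt{1/34}\le\sqrt{1/40}+0.01$, which is false. Therefore $\opt\ge2^T/80$.

Since $\log n=o(m)$, a fit with $\Loss\le(\log n)\opt+1$ distinguishes the two cases. Time $n^{o(\log\log n)}$ is $2^{o(m)}$, which contradicts the hypothesis.
\end{proof}

\section{Additional Lemmata}\label{app:lemmas}

Besides scalar concentration inequalities, we use three published results.
\begin{itemize}
\item \emph{Matrix Chernoff}~\cite{Tropp12}. Let $G$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\alpha$, with $\E G\succeq\mu I$. Then $G\succeq\mu I/2$ except with probability $de^{-\mu/(8\alpha)}$. Non-random summands may have any norm, since they can be split.
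\item \emph{Sign patterns}~\cite{Warren68,PR93}. A list of $M$ real polynomials of degree at most $\Delta$ in $v$ variables takes at most $O(\Delta M)^v$ sign vectors in $\{-,0,+\}^M$.
\item \emph{Strict inequalities}~\cite[Theorem 4.1.2 and its proof]{BPR96}. Consider a constant number of strict polynomial inequalities of degree at most $\Delta\ge2$ in $v$ variables, with integer coefficients of $B$ bits. In time $\Delta^{O(v)}\mathrm{poly}(B)$ one can decide feasibility and, if they are feasible, find a rational solution.
\end{itemize}
For a row $a$ over $\{0,1,*\}$, let $O(a)$ be the set of points $(t,p)$ with $a_{t-k+1:t}=p$. This extends the subject system to arrays that contain $*$.

\begin{lemma}\label{lem:balance}
An array of independent copies of $\xi_{i,t}$ with $M_1$ subjects and $M_2$ periods fails to be $\ell$-balanced with probability at most $(M_1(3M_2)^q)^\ell e^{-\delta^q\ell^2/8}$. The same bound holds for any fixed block of the treatments.
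\end{lemma}

\begin{proof}
For fixed subjects and disjoint patterns, the $\ell^2$ matches are independent, and each has probability at least $\delta^q=2\beta$. Apply a Chernoff bound and a union bound, noting that there are at most $(3M_2)^q$ patterns. A match for $\xi$ is also a match for $A$.
\end{proof}

The next lemma extends the coherence-reducing weights of~\cite{CLMMPS15} to arbitrary functions.

\begin{lemma}\label{lem:cap}
Let $h_1,\dots,h_M\ge0$, and suppose that $(\lambda_jh_j)$ has total sensitivity at most $s$ for every positive vector $\lambda$. For each $\alpha>0$ there are $\lambda_j\in[0,1]$ and $s_j\in[0,\alpha]$ such that $\sum_js_j\le s$, at most $s/\alpha$ of the $\lambda_j$ differ from $1$, and $\lambda_jh_j\le s_j\sum_i\lambda_ih_i$ everywhere.
\end{lemma}

\begin{proof}
For $\eta\in(0,1)$, consider the vectors $\lambda\in[\eta,1]^M$ in which each $j$ has $\lambda_j=\eta$ or sensitivity at most $\alpha$. They form a nonempty compact set. Take one that maximizes $\sum_j\lambda_j$. If $\lambda_j<1$, then $j$ has sensitivity at least $\alpha$, since otherwise we could raise $\lambda_j$ slightly. So there are at most $s/\alpha$ such indices.

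Let $\eta\to0$ along a sequence on which the weights and sensitivities converge and the sets $\{j:\lambda_j=\eta\}$ and $\{j:\lambda_j=1\}$ are constant. Put $s_j=0$ on the first set, and take the limits otherwise.
\end{proof}

\begin{lemma}\label{lem:lev}
Consider an $\ell$-balanced array and a constant $d$.
\begin{itemize}
\item[(a)] For any vectors $z_x\in\R^d$ on the points of the subject system, there are a set $\mathcal E$ of $O(\ell)$ subjects, a set $\mathcal H$ of $O(\ell)$ points, and numbers $\rho_x\ge0$ with sum $O(1)$, such that $\lev(x\mid O_i)\le\rho_x$ for $i\notin\mathcal E$ and $x\in O_i\setminus\mathcal H$. In particular, \eqref{eq:totlev} holds with $\Lambda=O(\ell)$.
\item[(b)] For any vectors in $\R^d$ on the subjects,
\[
\sum_i\ \max_{\psi\text{ matched by }i}\lev\big(i\mid\text{subjects matching }\psi\big)=O(\ell^q).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Both parts begin in the same way, with parameters $\alpha$ and $\beta'$. Apply Lemma~\ref{lem:cap} to $h_g(v)=\ip{z_g}{v}^2$ with $s=d$, and put $Q=\sum_g\lambda_gh_g$. When $Q(v)=1$, the numbers $\mu_v(g)=\lambda_gh_g(v)$ form a probability vector with entries at most $\alpha$. Call a set $O$ \emph{good} if $\mu_v(O)\ge\beta'/2$ for all such $v$. Then
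\begin{equation}\label{eq:good}
\lev(g\mid O)\le2s_g/\beta'\qquad\text{if $O$ is good, $g\in O$ and $\lambda_g=1$.}
\end{equation}
Take a $(\beta'/4)$-net of $\{Q=1\}$ in the seminorm $\sqrt Q$, with $O(1)$ points. On this set $v\mapsto\mu_v(O)$ is 2-Lipschitz. So every bad set has $\mu_v(O)<\beta'$ at some net point. We also use the fact that a probability vector with entries at most $1/\ell$ is a mixture of uniform distributions on $\ell$-element sets.

(a) Take $\alpha=1/(\ell k2^k)$ and $\beta'=\beta/(k2^k)$. Classify the points $(t,p)$ by $p$ and by $t$ modulo $k$. The points of one class are patterns on disjoint sets of periods. For fixed $v$, some class has mass at least $1/(k2^k)$, and the conditional distribution on it has entries at most $1/\ell$. By balance, the average of $\mu_v(O_i)$ over any $\ell$ subjects is at least $\beta'$. So each net point accounts for fewer than $\ell$ bad subjects.

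Let $\mathcal E$ be the set of bad subjects, $\mathcal H=\{x:\lambda_x<1\}$ and $\rho_x=2s_x/\beta'$. In \eqref{eq:totlev}, each subject in $\mathcal E$ contributes at most $d$, and each point in $\mathcal H$ at most $1$.

(b) Take $\alpha=1/\ell$ and $\beta'=\beta$. Let $\Lambda_j$ be the supremum of the sum over all choices of vectors, when patterns use at most $j$ periods. Then $\Lambda_0\le d$. Call a pattern good if the set of subjects matching it is good. By \eqref{eq:good}, the good patterns contribute at most $d\ell+2d/\beta$.

By balance, no net point has $\ell$ disjoint patterns of mass below $\beta$. So a maximal family of disjoint bad patterns has $O(\ell)$ members. The empty pattern is good, so every bad pattern uses one of $O(\ell)$ periods. Fix such a period and a bit, and replace by zero the vectors of the subjects who do not have this bit there. This shows that the patterns containing this assignment contribute at most $\Lambda_{j-1}$. Hence $\Lambda_j\le O(\ell)(1+\Lambda_{j-1})$, and the claim follows.
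\end{proof}

Write $d_O(y,Z)=\min_u\sum_{x\in O}(y_x-\ip{u}{Z_x})^2$. This quantity is nondecreasing in $O$.

\begin{lemma}\label{lem:det}
For each $O$ and $Z$ there are linear functionals $\phi_S$, indexed by the sets $S\subseteq O$ with $|S|\le r+1$, such that $\sum_{S\subseteq O'}\phi_S(y)^2\le d_{O'}(y,Z)$ for all $y$ and all $O'\subseteq O$, with equality for $O'=O$.
\end{lemma}

\begin{proof}
Let $Z'$ consist of $r'\le r$ columns of $Z$ that form a basis of its column space on $O$. They also span its column space on $O'$. Put $G(O')=\det(Z_{O'}'^{\top}Z'_{O'})$, so that $0\le G(O')\le G(O)$ and $G(O)>0$. Define $\phi_S(y)=\det[Z'_S,y_S]/\sqrt{G(O)}$ if $|S|=r'+1$, and $\phi_S=0$ otherwise. The Gram determinant of $[Z',y]$ on $O'$ equals $G(O')\,d_{O'}(y,Z)$. By the Cauchy--Binet formula it also equals $G(O)\sum_{S\subseteq O'}\phi_S(y)^2$.
\end{proof}

\begin{lemma}\label{lem:sens}
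In any system, write $y_j=Mu_j+e_j$ on $O_j$, for a matrix $M$ and vectors $u_j$ of any dimension. With leverages computed from the vectors $u_j$, let
\[
\nu_j=\max_{S\subseteq O_j,\ |S|\le r+1}\lev\big(j\mid\{i:S\subseteq O_i\}\big).
\]
Then, for all $Z$,
\[
f_j(Z)\le2\kappa\norm{e_j}^2+4\kappa\nu_j\Big(F(Z)+\sum_i\norm{e_i}^2\Big).
\]
If $\sum_j\nu_j\le\Lambda$ for all choices of $u_j\in\R^r$, the total sensitivity is at most $\kappa(2+8\Lambda)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:det} to $O_j$. Since $u\mapsto\phi_S(Mu)$ is linear,
\[
d_{O_j}(Mu_j,Z)=\sum_S\phi_S(Mu_j)^2\le\nu_j\sum_i\sum_{S\subseteq O_i\cap O_j}\phi_S(Mu_i)^2\le\nu_j\sum_id_{O_i}(Mu_i,Z).
\]
The first claim follows from $d_{O_i}(Mu_i,Z)\le2f_i(Z)+2\norm{e_i}^2$ and $f_j(Z)\le2\kappa\norm{e_j}^2+2\kappa d_{O_j}(Mu_j,Z)$.

For the second claim, take any matrices $Z^{(j)}$ with $F(Z^{(j)})>0$. Let $M$ be the one with the smallest $F$, and let $u_j$ be its optimal coefficients. Then $\sum_i\norm{e_i}^2\le F(M)\le F(Z^{(j)})$. So $f_j(Z^{(j)})/F(Z^{(j)})\le2\kappa\norm{e_j}^2/F(M)+8\kappa\nu_j$, and we sum over $j$.
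\end{proof}

\begin{lemma}\label{lem:cover}
Suppose that a system satisfies \eqref{eq:totlev} with $\Lambda\ge1$, and that $c_j\ge f_j(Z^0)$ for all $j$ and some $Z^0$. For $\eta\in(0,1)$ there is a set $\mathcal A\subseteq\prod_j[0,c_j]$ with $\log|\mathcal A|=O(\Lambda\eta^{-2}\log^2(n/\eta))$ such that, for every $Z$ and every $\theta\ge1$, some $a\in\mathcal A$ satisfies
\[
a_j\le\min\{f_j(Z)/\theta,\ c_j\}\le a_j+\eta c_j\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Let $\ip{\cdot}{\cdot}_j$ be the weighted inner product on $O_j$. Let $u_j^0$ be optimal for $Z^0$, with residual $e_j$ and $g_j=\norm{e_j}_j^2\le c_j$. Put $D_u=Z^0u_j^0-Zu$. Then $f_j(Z)$ is the minimum of
\[
R_j(u)=g_j+2\ip{e_j}{D_u}_j+\norm{D_u}_j^2 .
\]
Apply \eqref{eq:totlev} to $z_x=(Z^0_x,Z_x)$, and choose a distribution $\mu$ on $\X$ with $\mu_x\ge\max_j\lev(x\mid O_j)/\Lambda$. Estimate the last two terms of $R_j$ by importance sampling, with $M$ independent points from $\mu$. Let $\tilde f_j$ be the infimum of the estimated function.

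Fix $j$ and an orthonormal basis of the column space of $(Z^0,Z)$ for $\ip\cdot\cdot_j$. Its rows $\psi_x$ satisfy $w_{j,x}\norm{\psi_x}^2\le\kappa\Lambda\mu_x$. So the estimated Gram matrix has mean squared Frobenius error at most $2r\kappa\Lambda/M$. The estimated vector of inner products with $e_j$ has mean squared error at most $\kappa\Lambda g_j/M$.

Let $\eta'=\eta/40$. For a suitable $M=O(\Lambda/\eta^2)$, the two errors are at most $\eta'$ and $\eta'\sqrt{g_j}$ with probability at least $3/4$. Since $\norm{D_u}_j^2\le2R_j(u)+2g_j$, the estimate of $R_j(u)$ then has error at most $\eta'(4R_j(u)+5g_j)$ for every $u$. Hence
\[
|\tilde f_j-f_j(Z)|\le\tfrac\eta8\,(f_j(Z)+c_j).
\]
Repeat the experiment $O(\log n)$ times and take medians. With positive probability the medians satisfy this bound for all $j$, and we fix such samples. Divide the $j$th median by $\theta$ and clip it to $[0,c_j]$. The result is within $\eta c_j/4$ of $\min\{f_j(Z)/\theta,c_j\}$. To get $a_j$, round it down to a multiple of $\eta c_j/2$, subtract $\eta c_j/4$, and take the positive part.

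It remains to count the possible vectors $a$. There are $|\X|^{O(M\log n)}$ choices of sampled points. Given these, $a$ is determined by which inequalities $\tilde f_j\ge h\theta\eta c_j/2$ hold in each repetition, for integers $0\le h\le2/\eta$. Each inequality says that a quadratic function of $u$ is nonnegative. This is decided by the signs of the principal minors of an $(r+1)\times(r+1)$ matrix. Its entries are polynomials of degree at most three in $\theta$ and in the values $Z_x$ and $1/\mu_x$ at the sampled points. These are $O(M\log n)$ variables, and the bound on sign patterns finishes the proof.
\end{proof}

\begin{lemma}\label{lem:shrink}
Let the system be $\Lambda$-regular with $\Lambda=\plog$, and let $\eps\le1/10$. There is $K=\plog$ with the following property. Suppose that in each round, given the earlier rounds, the probability that \textsc{Solve} is called and fails to return an $\eps$-solution is at most $\eps/8$. Then \textsc{Shrink} returns a $10\eps$-solution with probability at least $1-1/n$.
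\end{lemma}

\begin{proof}
The scores always have sum at most $\Lambda+1$. Consider a round. Let $Z^0$ be the recorded matrix, $G=F(Z^0)+\tau$ and $c_j=s_jG\ge f_j(Z^0)$. Suppose that $G>(1+10\eps)(\opt+\tau)$. Let $\chi_j$ indicate that slice $j$ is kept.

Apply Lemma~\ref{lem:cover} with $\theta=1$ and $\eta=\eps/(2\Lambda+2)$. Each $a\in\mathcal A$ satisfies $\sum_{j:\pi_j<1}a_j^2/\pi_j\le(\Lambda+1)G^2/K$. The lower tail bound for sums of independent nonnegative variables gives
\[
\Pr\Big[\sum_j\chi_ja_j/\pi_j<\sum_ja_j-\eps G/2\Big]\le\exp\Big(-\frac{\eps^2K}{8(\Lambda+1)}\Big).
\]
So for a suitable $K=\plog$, with probability $1-o(1)$ the sample passes the size check and
\begin{equation}\label{eq:uniform}
\sum_j\min\{f_j(Z),c_j\}\le\sum_j\chi_jf_j(Z)/\pi_j+\eps G\qquad\text{for all }Z.
\end{equation}
The optimum $\opt'$ of the sampled instance has expectation at most $\opt$. By Markov's inequality, $\opt'+\tau\le(1+\eps)(\opt+\tau)$ with probability at least $\eps/2$. With probability at least $\eps/4$, all of these events hold and \textsc{Solve} succeeds. Its matrix $Z$ then satisfies
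\[
\tau+\sum_j\min\{f_j(Z),c_j\}\le(1+\eps)^2(\opt+\tau)+\eps G\le(1-2\eps)G .
\]
Let $G'=F(Z)+\tau$. If $G'\le(1-\eps)G$, the recorded value falls by a factor $1-\eps$. Otherwise
\[
\frac\tau{G'}+\sum_j\min\Big\{\frac{f_j(Z)}{G'},\,s_j\Big\}\le\frac{1-2\eps}{1-\eps}\le1-\eps,
\qquad\text{while}\qquad \frac\tau{G'}+\sum_j\frac{f_j(Z)}{G'}=1,
\]
so the sum of the scores grows by at least $\eps$. The first case can occur $O(b)$ times, because $G\ge\tau$. The second can occur $O(\Lambda)$ times. A Chernoff bound shows that the number of rounds suffices.
\end{proof}

\begin{lemma}\label{lem:small}
Given $\ell$ and an instance with at most $m\ge2$ subjects and periods, a deterministic algorithm runs in time $m^{O(\ell+\log m)}\mathrm{poly}(b)$ and returns an $\eps$-solution whenever the instance is $\ell$-balanced.
\end{lemma}

\begin{proof}
Fix any $V$ and $W$, with matrix $Z$ in the subject system, and apply Lemma~\ref{lem:lev}(a) to the rows of $Z$. Keep the points of $\mathcal H$. Keep every other point independently with probability $\min\{1,K'\rho_x\}$, where $K'=C\log m$, and weight it by the inverse of this probability.

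For $i\notin\mathcal E$, work in an orthonormal basis of the column space of $Z$ for $\ip\cdot\cdot_i$. The sampled Gram matrix $G_i$ has mean $I$, and its random summands have norm at most $\kappa/K'$. So $G_i\succeq I/2$ except with probability $re^{-K'/(8\kappa)}$. Let $v_i$ be the sampled vector of inner products with the optimal residual. It has mean zero, and $\E\norm{v_i}^2\le\kappa f_i(Z)/K'$. When $G_i\succeq I/2$, every minimizer of the sampled regression has true loss
\[
f_i(Z)+\norm{G_i^{-1}v_i}^2\le f_i(Z)+4\norm{v_i}^2 .
\]
Fit the subjects in $\mathcal E$ optimally. For large $C$, Markov's inequality and a union bound give a weighted set $\mathcal S$ of $O(\ell+\log m)$ points for which the total loss is at most $(1+\eps/2)F(Z)$.

The algorithm tries all $m^{O(\ell+\log m)}$ choices of $\mathcal E$ and $\mathcal S$. It introduces real variables for $W$, for $U_i$ with $i\in\mathcal E$, for a vector $z_x\in\R^r$ and a scalar $\omega_x$ at each $x\in\mathcal S$, and for two numbers $\zeta,\zeta'>0$. For $i\notin\mathcal E$ it sets
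\[
U_i=\Big(\zeta I+\sum_{x\in\mathcal S\cap O_i}\omega_x^2w_{i,x}z_xz_x^\top\Big)^{-1}\sum_{x\in\mathcal S\cap O_i}\omega_x^2w_{i,x}y_{i,x}z_x .
\]
It lets each $V_t$ be the ridge regression of period $t$ on $(U,W)$ with penalty $\zeta'$. Taking first $\zeta$ and then $\zeta'$ small shows that the infimum of $\Loss$ over all choices and variables is at most $(1+\eps/2)\opt$.

By Cramer's rule, $\Loss$ is a ratio of polynomials of degree $O(m^2)$ in $O(\ell+\log m)$ variables, and the denominator is positive when $\zeta,\zeta'>0$. Both polynomials can be expanded within the stated time. The condition $\Loss<\theta$ thus becomes a system of three strict inequalities. Binary search on $\theta$, with $O(b)$ steps, finds a rational point whose loss is within $\eps\tau$ of the infimum.
\end{proof}

\begin{lemma}\label{lem:fixed}
Fix a table $\Theta$.
\begin{itemize}
\item[(a)] There are numbers $\bar\sigma_i$, depending only on $\Theta$ and with sum $\plog$, such that with probability at least $1-n^{-3}$ the subject system satisfies $f^\Theta_i\le\bar\sigma_iF^\Theta$ for all $i$, all $Z$ and all weights.
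\item[(b)] Let $I$ be a fixed set of $\plog$ subjects. There are numbers $\bar\sigma_t$, depending only on $(\Theta,I)$ and with sum $\plog$, such that the following holds with probability at least $1-n^{-3}$. For every subset of $I$, every rescaling of its subjects and all weights, the period system satisfies $f^\Theta_t\le\bar\sigma_tF^\Theta$ for all $t$ and $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\Theta_i\in\R^\X$ be the table of subject $i$. Define $\bar f_i(Z)=\E\,d_{O(\xi_0)}(\Theta_i,Z)$, where $\xi_0$ is an independent row of the coupling. For any row $a$, a set of at most $r+1$ points of $O(a)$ lies in $O(\xi_0)$ with probability at least $\delta^q$. Lemma~\ref{lem:det}, with $O'=O(a)\cap O(\xi_0)$, therefore gives
\begin{equation}\label{eq:mean}
d_{O(a)}(\Theta_i,Z)\le\delta^{-q}\bar f_i(Z)\qquad\text{for every row $a$ and every }Z.
\end{equation}

Fix positive weights $\lambda_i$. In the family $\lambda_id_{O(a)}(\Theta_i,\cdot)$ all slices observe the same set. So by Lemma~\ref{lem:sens}, its sensitivities $\sigma_i(a)$ have sum at most $2+8r$. Averaging over $a=\xi_0$ and using \eqref{eq:mean},
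\[
\lambda_i\bar f_i\le\delta^{-q}\,\E[\sigma_i(\xi_0)]\sum_j\lambda_j\bar f_j .
\]
Thus Lemma~\ref{lem:cap} applies to $(\bar f_i)$ with $s=(2+8r)\delta^{-q}$. Take $\alpha=(\log n)^{-4}$, let $\lambda_i$ and $s_i$ be the resulting numbers, and put $\bar F=\sum_i\lambda_i\bar f_i$. For $Z$ with $\bar F(Z)>0$, the variables
\[
h_i(Z)=\lambda_i\,d_{O(\xi_i)}(\Theta_i,Z)/\bar F(Z)
\]
are independent, their sum has mean $1$, and $0\le h_i\le c_i:=\delta^{-q}s_i$.

We claim that, with probability at least $1-n^{-3}$, $\sum_ih_i(Z)\ge1/4$ for all such $Z$. Fix $Z^0$ with $\bar F(Z^0)>0$. It suffices to treat the matrices with $\bar F(Z)\ge\bar F(Z^0)$, with a bound that does not depend on $Z^0$, because these failure events are nested.

We symmetrize. Let $\xi'$ be an independent copy of $\xi$, with variables $h_i'$. For fixed $Z$, Chebyshev's inequality gives $\sum_ih_i'(Z)\ge3/4$ with probability at least $1/2$. So the failure probability is at most twice the probability that $\sum_i(h'_i(Z)-h_i(Z))\ge1/2$ for some $Z$.

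Condition on the unordered pairs $\{\xi_i,\xi_i'\}$. By Lemma~\ref{lem:balance}, the array of these $2N$ rows is $O(\log n)$-balanced except with probability $n^{-4}$. Give both rows of pair $i$ unit weights and the targets $(\lambda_i/\bar F(Z^0))^{1/2}\Theta_i$. By Lemma~\ref{lem:lev}(a), we may apply Lemma~\ref{lem:cover} to this system, with caps $c_i$, with $\theta=\bar F(Z)/\bar F(Z^0)$, and with a constant $\eta$ such that $\eta\sum_ic_i\le1/4$. The cover has size $\exp(O(\log^3n))$, and the event above forces one of its members to have $\sum_i(a_i'-a_i)\ge1/4$.

The order within each pair is uniformly random, and $\sum_ic_i^2=O(\alpha)$. By Hoeffding's inequality, each member has this property with probability $\exp(-\Omega(\log^4n))$. A union bound proves the claim.

Since $O(\xi_i)\subseteq O_i$, the claim gives $F^\Theta\ge\bar F/4$. If $\lambda_i=1$, then \eqref{eq:mean} gives $f_i^\Theta\le\kappa\delta^{-q}s_i\bar F\le4\kappa c_iF^\Theta$. Set $\bar\sigma_i=4\kappa c_i$ for these subjects, and $\bar\sigma_i=1$ for the $O(\log^4n)$ others.

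(b) Let $u_t=(\Theta(i,t,p))_{i\in I,\,p}$, a vector of dimension $d=|I|2^k$. In every instance under consideration, the targets of period $t$ are $Mu_t$ for a common matrix $M$. Lemma~\ref{lem:sens} gives $f_t^\Theta\le4\kappa\nu_tF^\Theta$, and $\nu_t$ is largest when all subjects of $I$ are present.

Treat each residue class of periods modulo $k$ separately. Apply Lemma~\ref{lem:cap} to the functions $\ip{u_t}{\cdot}^2$ of the class, with $s=d$ and $\alpha=(\log n)^{-2}$. Let $S$ consist of at most $r+1$ points $(i,p)$ with distinct subjects, as every relevant subset of an $O_t$ does. The events that $\xi$ forces $S\subseteq O_t$ are independent within the class, and each has probability at least $\delta^q$. Apply the matrix Chernoff bound on the range of $\sum_t\lambda_tu_tu_t^\top$, and take a union bound over the $\plog$ sets $S$ and the $k$ classes. With probability at least $1-n^{-3}$, every class and every $S$ satisfy
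\[
\sum_{t:\,S\subseteq O_t}\lambda_tu_tu_t^\top\succeq\beta\sum_t\lambda_tu_tu_t^\top ,
\]
where both sums run over the class. Then $\nu_t\le s_t/\beta$ whenever $\lambda_t=1$. Set $\bar\sigma_t=4\kappa s_t/\beta$ for these periods, and $\bar\sigma_t=1$ for the at most $kd/\alpha$ others.
\end{proof}

\end{document}
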